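# An Eckart–Young law for NMF without an inner dimension condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank selection for non-negative matrix factorization (NMF) is usually analyzed under the condition that the inner dimension of a matrix equals its rank. We determine what NMF does without this condition, for the $n\times n$ probability matrix of a random dot product graph with many weak latent directions. For every inner dimension $m\le n$, we find the globally optimal Frobenius error to first order. When $m=o(n)$, the optimal product soft-thresholds the non-leading eigenvalues until their sum is at most $\log m$ times the leading one. Applied to an observed graph, this gives a sharp threshold: some inner dimension makes least squares NMF consistent if and only if the logarithm of the average degree asymptotically reaches the normalized sum of the non-leading eigenvalues. We also give a spectral selection criterion that attains the loss of the best inner dimension on both sides of the threshold.

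## 1 Introduction

**Non-negative factorization of a matrix with many weak latent directions** Let $G$ be an $n\times d$ matrix with independent, identically distributed entries of mean zero and variance one. Write $g_1,\dots,g_n$ for its rows, and let $\rho\in(0,\infty)^d$. With $J=\mathbf 1\mathbf 1^\top$ and $D_\rho=\operatorname{diag}(\rho)$, put

$$P=J+GD_\rho G^\top,\qquad t=\rho_1+\dots+\rho_d. \tag{1}$$

Up to scale, $P$ is the probability matrix of a random dot product graph with latent positions $(1,D_\rho^{1/2}g_i)$. Under Condition 1 below, with high probability $P$ is entrywise positive and has rank $d+1$, with non-zero eigenvalues asymptotic to $n,n\rho_1,\dots,n\rho_d$. Thus $t$ is the sum of the non-leading eigenvalues in units of the leading one.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The objects of study are

$$\varepsilon_m=\min_{W,H\ge0}\frac{\|P-WH\|_F}{n|\rho|},\qquad \varepsilon_m^{\rm sym}=\min_{W\ge0}\frac{\|P-WW^\top\|_F}{n|\rho|}, \tag{2}$$

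where $W$ has $m$ columns. Since $\|P-J\|_F\sim n|\rho|$, an error of $1$ means that the factorization does no better than a constant matrix.

Lee, Wang, Tang, Rosen and Priebe [1] select $m$ under the condition that rank and inner dimension coincide. They connect their criterion to random dot product graphs by asserting that a non-negative Gram matrix of rank $r$ equals $WW^\top$ for some $W\ge0$ with $r$ columns. This is not true in general (cf. [2]), and their own swimmer example violates their condition. What is the curve $m\mapsto\varepsilon_m$ when the condition fails, and which $m$ should then be selected?

Without sign constraints, the Eckart–Young theorem [3] gives the curve: one keeps $m$ eigenvalues. With sign constraints the problem is NP-hard in general [4], but for (1) it has an equally explicit answer. For $0\le a\le1$ and $s\ge0$, let

$$\psi(a,s)=\frac1{|\rho|}\min\{\,|a\rho-\beta|:\ \beta\ge0,\ |\beta|_1\le s\,\}. \tag{3}$$

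Our main result, Theorem 2.1, is that uniformly in $1\le m\le n$,

$$\varepsilon_m=\psi\big(\sqrt{1-m/n},\ \log m\big)+o(1). \tag{4}$$

When the $\rho_l$ are equal, this reads

$$\varepsilon_m=\Big(\sqrt{1-\frac mn}-\frac{\log m}{t}\Big)_++o(1). \tag{5}$$

The rank does not appear in (5). At the true rank, or any fixed power of it, NMF explains a vanishing fraction of $P-J$. An inner dimension $m$ acts as a nuclear norm budget of $\log m$, and Theorem 2.2 shows that the optimal product itself is given by soft-thresholding. This suggests the following rule for noisy data.

**Definition 1.1.** Let $A$ be a non-zero symmetric non-negative matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\hat d$ be the number of $l\ge2$ with $\lambda_l>\lambda_1^{2/3}$. The *trace criterion* selects

$$\hat m=\Big\lceil\min\Big\{e^{\hat t},\ \frac{\lambda_1}{\hat d+1}\Big\}\Big\rceil,\qquad \hat t=\frac{\lambda_2+\dots+\lambda_{\hat d+1}}{\lambda_1}. \tag{6}$$

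Theorem 3.1 shows that, for an observed graph, no selection rule does asymptotically better. All results assume the following condition, in which $d$ and $\rho$ depend on $n$.

**Condition 1.**

(a) The entries of $G$ have a fixed law, which is either standard normal, or bounded with $\mathbb Ee^{\lambda G_{11}}\le e^{\lambda^2/2}$ for all real $\lambda$.

(b) $\max_l\rho_l\le\xi\min_l\rho_l$ for a constant $\xi$.

(c) $|\rho|^2\log n\le1/5$.

(d) $d\le n^{1/4}$ and $t/\log(2d)\to\infty$.

Part (a) covers Gaussian, random sign and uniform coordinates. Part (c) keeps $P$ positive. One example is $d=\lceil\log^4n\rceil$ with equal $\rho_l$ and any $t$ with $\log\log n\ll t\le\frac13\log^{3/2}n$.

**Related works** Guarantees for NMF usually assume that an exact or nearly exact factorization of the given inner dimension exists, as in [1] and [5]. Sharp asymptotics for a single non-negative component are obtained in [6]. We know of no earlier formula for the whole optimal error curve of a random matrix that violates the inner dimension condition.

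For exact factorization, [7] and [8] construct $n\times n$ matrices of rank $n^{o(1)}$ and non-negative rank $n^{1-o(1)}$ by using zero patterns. Random polytopes are shown in [9], by counting, to resist approximation by projections of polytopes with about $\sqrt n$ facets. Those arguments do not determine the Frobenius error.

The relation between inner dimension and information goes back to Wyner [10] (cf. [11] and [12]). A local version of his common information is identified with a nuclear norm in [13], and a relaxed Gaussian version is solved by water-filling in [14]. These results are the closest precedents for the budget $\log m$. They concern information in a joint law, whereas (4) concerns the number of components for a sampled matrix, whose factors can adapt to the sample. That adaptation produces the factor $\sqrt{1-m/n}$ and is the main difficulty in the proof.

Two ingredients are borrowed. The Cauchy–Schwarz step in (17) is that of Fawzi and Parrilo [15]. Lemma 2.4 combines the positive random features of [16] with a truncation of the kind used in Wyner's soft covering argument.

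## 2 Optimal Error at Every Inner Dimension

"With high probability" means with probability tending to one, and random $o(\cdot)$ terms are understood in probability. Positive constants $C,c_0$ depend only on $\xi$ and the law of the entries, while $C_\delta$ may also depend on $\delta$. Condition 1 gives

$$\frac{t^2}d\le|\rho|^2\le\frac{\xi t^2}d,\qquad |\rho|_\infty\le\frac{\xi t}d,\qquad t\to\infty,\qquad \frac d{\log n}\to\infty. \tag{7}$$

We use two standard concentration facts, valid for both Gaussian and bounded entries (cf. [17]).

- If $F$ is convex and $1$-Lipschitz in Frobenius norm, then $\mathbb P(F(G)\ge\mathbb EF(G)+y)\le e^{-c_0y^2}$ for $y\ge0$.
- Fix $\delta\in(0,1)$ and let $n$ be large. If a closed set contains $G$ with probability at least $1/2$, then $G$ is within Frobenius distance $\delta\sqrt{nd}$ of that set, except with probability $e^{-c_0\delta^4nd}$.

The second fact follows from Gaussian isoperimetry or, for bounded entries, from concentration of the Hamming distance to a set.

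The Hanson–Wright inequality and a net of the sphere (cf. [18]) show that, for each fixed orthogonal projection $Q$,

$$\mathbb P\big(\|G^\top QG-(\operatorname{tr}Q)I\|>C\sqrt{nd}\big)\le2e^{-d}. \tag{8}$$

Suppose that $x$ has independent coordinates of variance one satisfying the exponential moment bound in Condition 1(a), and that $v\ge0$. The same inequality gives, with probability at least $1-n^{-2}$,

$$\textstyle\sum_lv_lx_l^2\le|v|_1+C\big(|v|\sqrt{\log n}+|v|_\infty\log n\big). \tag{9}$$

Put $E=P-J$. By (8) and $\mathbb E|G^\top\mathbf 1|^2=nd$, the Gram matrix of $[\mathbf 1,G]/\sqrt n$ is $I+o(1)$ in spectral norm. This gives the eigenvalues stated in Section 1 and $\|E\|_F\sim n|\rho|$.

Given $g_j$, an off-diagonal entry $E_{ij}$ is sub-Gaussian with variance proxy $\sum_l\rho_l^2g_{jl}^2$. By (9), this proxy is at most $(1+o(1))|\rho|^2$ for all $j$. Also $\mathbb EE_{ij}^4\le C|\rho|^4$. A union bound, (9) and Markov's inequality now give, with high probability,

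$$\max_{i\ne j}|E_{ij}|\le0.9,\qquad\max_iP_{ii}\le2t,\qquad\sum_{i\ne j}E_{ij}^4=o(n^2|\rho|^2). \tag{10}$$

The minimizer in (3) is $\beta(a,s)=(a\rho-\kappa\mathbf 1)_+$, where $\kappa\ge0$ is the least value for which $|\beta|_1\le s$. Its residual $c=a\rho-\beta$ satisfies $\langle c,\beta\rangle=s|c|_\infty$, so

$$a\langle c,\rho\rangle-s|c|_\infty=|c|^2=|\rho|^2\psi(a,s)^2. \tag{11}$$

The function $\psi$ is non-decreasing in $a$ and non-increasing in $s$. Moreover,

$$|\psi(a,s)-\psi(a',s')|\le|a-a'|+\sqrt{\xi|s-s'|/t},\qquad \frac{(a-s/t)_+}{\sqrt\xi}\le\psi(a,s)\le(a-s/t)_+. \tag{12}$$

For the first inequality, note that $\beta(a,s)-\beta(a,s')$ has $\ell_1$ norm at most $|s-s'|$ and $\ell_\infty$ norm at most $\xi t/d$. For the other two, use $|a\rho-\beta|\ge(at-s)/\sqrt d$ and the choice $\beta=\min(a,s/t)\rho$. We write

$$P_s=J+GD_{\beta(1,s)}G^\top$$

for the soft-thresholded version of $P$.

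We begin with the lower bound. For $w\in\mathbb R^n_+$ with $|w|_1\le1$, define $\mathcal I(w)=\log\max(1,n|w|^2)$. Given an orthogonal projection $Q$ on $\mathbb R^n$, put $q=\operatorname{tr}Q/n$ and $\sigma_i=\sqrt{Q_{ii}}$. Then $\sigma\in[0,1]^n$ and $|\sigma|^2=qn$.

**Lemma 2.1.** *Fix $\delta\in(0,1/2)$. For each deterministic $Q$, with probability tending to one uniformly in $Q$, the matrix $U=QG$ satisfies*

$$\|U^\top U/n-qI\|\le\delta, \tag{13}$$

$$|U^\top w|\le(1+2\delta)\sqrt{2\mathcal I(w)+2}\;\langle w,\sigma\rangle+C_\delta\big(1+\sqrt d\,|w|\big)\quad\text{for all }w\ge0\text{ with }|w|_1\le1. \tag{14}$$

**Proof.** Inequality (13) follows from (8). Let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\delta)^d$ points. For $x\in\mathcal N$ and an integer $1\le k\le1+\log n$, let

$$F_{x,k}(G)=\big|(QGx-\sqrt{2k}\,\sigma)_+\big|.$$

This function is convex and $1$-Lipschitz. The coordinate $(QGx)_i$ is sub-Gaussian with variance proxy $\sigma_i^2\le1$. Therefore

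$$\mathbb EF_{x,k}^2\le n\int_0^\infty2y\,e^{-(\sqrt{2k}+y)^2/2}\,dy\le2ne^{-k}.$$

By concentration and a union bound, with high probability $F_{x,k}\le\sqrt{2ne^{-k}}+C_\delta\sqrt d$ for all $x$ and $k$.

Given $w$, take $k=\lfloor\mathcal I(w)\rfloor+1$, so that $|w|^2\le e^k/n$. Since $w\ge0$,

$$\langle w,QGx\rangle\le\sqrt{2k}\,\langle w,\sigma\rangle+|w|F_{x,k}\le\sqrt{2\mathcal I(w)+2}\,\langle w,\sigma\rangle+\sqrt2+C_\delta\sqrt d\,|w|.$$

Finally, $|v|\le(1+2\delta)\max_{x\in\mathcal N}\langle v,x\rangle$ for every $v\in\mathbb R^d$. □

The last term of (14) is too large when $w$ is concentrated on a few coordinates. We would like to project such vectors away, but the factors of an optimal NMF depend on $G$. The next lemma handles this dependence by moving $G$ slightly.

**Lemma 2.2.** *Fix $\delta\in(0,1/2)$. With high probability, the following holds for every $0\le k\le n$ and all probability vectors $w_1,\dots,w_k\in\mathbb R^n$. There are $q\in[1-k/n,1]$, a vector $\sigma\in[0,1]^n$ with $|\sigma|^2=qn$, and a matrix $U$ satisfying (13), (14) and*

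$$\|U^\top G/n-qI\|_F\le3\delta\sqrt d,\qquad |U^\top w_a|\le C_\delta\sqrt{\log n}\quad(1\le a\le k). \tag{15}$$

**Proof.** Let $\ell=\lfloor c_0\delta^4d/(4\log n)\rfloor$, which tends to infinity. Round each vector down entrywise to $w_a'=\lfloor\ell w_a\rfloor/\ell$, and let $Q$ project onto the orthogonal complement of $w_1',\dots,w_k'$. Then $q\ge1-k/n$.

Each $\ell w_a'$ is a non-negative integer vector with sum at most $\ell$. Hence $Q$ belongs to a deterministic family of at most

$$(n+1)^{\ell n}\le e^{c_0\delta^4nd/2}$$

projections. For each member $Q$ of this family, consider the closed set of matrices $\Gamma$ for which $Q\Gamma$ satisfies (13) and (14). By Lemma 2.1, it has probability at least $1/2$. The second concentration fact and a union bound show that, with high probability, every one of these sets contains a matrix $\Gamma$ with $\|G-\Gamma\|_F\le\delta\sqrt{nd}$.

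Take $U=Q\Gamma$. Then $U^\top\Gamma=U^\top U$ and $\|U\|\le\sqrt{2n}$, which gives the first part of (15). Next, $U^\top w_a=U^\top(w_a-w_a')$. The vector $w_a-w_a'$ is non-negative, has sum at most one, and has squared norm at most $1/\ell$. Applying (14) to it gives the second part. □

**Lemma 2.3.** *Fix $\delta\in(0,1/2)$. With high probability, every non-negative factorization $M=WH$ of inner dimension $m\le n$ with $\|P-M\|_F\le2n|\rho|$ satisfies, for $s=\log m$,*

$$\|P-M\|_F^2\ge n^2|\rho|^2\big(\psi(\sqrt{1-m/n},s)^2-C\delta\big).$$

*If $m\le\delta n$, it also satisfies*

$$\|P-M\|_F^2\ge n^2|\rho|^2\big(\psi(1,s)^2-C\sqrt\delta\big)+\|M-P_s\|_F^2. \tag{16}$$

*If $H=W^\top$, then (16) holds without any restriction on $m$, with $s=\log\min(m,n)$.*

**Proof.** If $s\ge t$, then $\psi(\cdot,s)=0$ and $P_s=P$, so there is nothing to prove. Assume $s<t$.

*Step 1: sorting the components.* Discard zero components and write

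$$M=n^2\sum_a\pi_aw_ah_a^\top,$$

where $\pi_a>0$ and $w_a,h_a$ are probability vectors. Since $\|M-J\|_F=o(n)$, we have $\sum_a\pi_a=1+o(1)$ and $\|M\|_F^2\le2n^2$.

Put $K_a=\mathcal I(w_a)+\mathcal I(h_a)$. The components have non-negative inner products with one another, so $\sum_a\pi_a^2e^{K_a}\le\|M\|_F^2/n^2\le2$. By Cauchy–Schwarz,

$$\sum_a\pi_ae^{K_a/2}\le\sqrt2\,e^{s/2}. \tag{17}$$

In the symmetric case the left side equals $\operatorname{tr}M/n\le\sqrt{2n}$, so (17) also holds when $m>n$.

Let $\mathcal A_0=\{a:K_a>s+2\log d\}$. By (17), its total weight $\sum_{a\in\mathcal A_0}\pi_a$ is at most $\sqrt2/d$. Among the remaining indices, let $\mathcal A_1$ consist of those with $|w_a|^2>1/d$, let $\mathcal A_2$ consist of those with $|h_a|^2>1/d$, and let $\mathcal A_3$ be the rest.

For $a\in\mathcal A_1$, we have

$$0\le\mathcal I(h_a)\le s+3\log d-\log n\le3\log d. \tag{18}$$

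Thus $|h_a|^2\le d^3/n\le1/d$, so $\mathcal A_1$ and $\mathcal A_2$ are disjoint. In the symmetric case they are also equal, hence empty. If either is non-empty, (18) or its transpose gives $\log n\le s+3\log d\le2t$.

Apply Lemma 2.2 to $\{w_a:a\in\mathcal A_1\}$ to get $(U,\sigma,q_1)$, and to $\{h_a:a\in\mathcal A_2\}$ to get $(V,\sigma',q_2)$. By disjointness, $q:=q_1q_2\ge1-m/n$. In the symmetric case $q=1$.

*Step 2: the budget.* We claim that

$$\sum_a\pi_a|U^\top w_a|\,|V^\top h_a|\le\sqrt q\,s+C\delta t. \tag{19}$$

By (14), each product $|U^\top w_a||V^\top h_a|$ is at most $C_\delta d$. So $\mathcal A_0$ contributes at most $C_\delta=o(t)$.

On $\mathcal A_1$ and $\mathcal A_2$, inequalities (14), (15) and (18) bound each product by

$$C_\delta\sqrt{\log n\,\log d}\le C_\delta\sqrt{2t\log d}=o(t).$$

On $\mathcal A_3$, inequality (14) and the arithmetic–geometric mean inequality bound each product by

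$$(1+2\delta)^2(K_a+2)\langle w_a,\sigma\rangle\langle h_a,\sigma'\rangle+C_\delta\sqrt t.$$

Here $K_a+2\le s+o(t)$. Moreover,

$$\sum_a\pi_a\langle w_a,\sigma\rangle\langle h_a,\sigma'\rangle=\frac{\sigma^\top M\sigma'}{n^2}\le\frac{|\sigma||\sigma'|\,\|M\|}{n^2}\le\sqrt q+o(1).$$

Adding the contributions proves (19) for large $n$.

*Step 3: a test matrix.* Let $c=\sqrt q\,\rho-\beta(\sqrt q,s)$. Put $\gamma=c/\sqrt q$, with $\gamma=0$ if $q=0$, so that $0\le\gamma\le\rho$. Define $T=UD_\gamma V^\top$. By (19) and (7),

$$\langle T,M\rangle/n^2\le s|c|_\infty+C\delta|\rho|^2.$$

Applying (14) to $w=\mathbf 1/n$ gives $|\langle T,J\rangle|/n^2\le C_\delta t/d=o(|\rho|^2)$. By (15) and (13), respectively,

$$\frac{\langle T,E\rangle}{n^2}=\operatorname{tr}\Big(D_\gamma\frac{U^\top G}nD_\rho\frac{G^\top V}n\Big)=\sqrt q\,\langle c,\rho\rangle+O(\delta d|\rho|_\infty^2),$$

$$\frac{\|T\|_F^2}{n^2}=\operatorname{tr}\Big(D_\gamma\frac{U^\top U}nD_\gamma\frac{V^\top V}n\Big)=|c|^2+O(\delta d|\rho|_\infty^2).$$

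Since $d|\rho|_\infty^2\le\xi^2|\rho|^2$, identity (11) yields

$$\begin{aligned}\|P-M\|_F^2&=2\langle T,P-M\rangle-\|T\|_F^2+\|P-M-T\|_F^2\\&\ge n^2|\rho|^2\big(\psi(\sqrt q,s)^2-C\delta\big)+\|P-M-T\|_F^2.\end{aligned} \tag{20}$$

The first assertion follows from $q\ge1-m/n$.

For (16), we have $q_1,q_2,q\ge1-\delta$. Expanding squares and using (8), (13) and (15) gives

$$\|U-G\|_F^2+\|V-G\|_F^2\le C\delta nd.$$

Hence $\|T-GD_\gamma G^\top\|_F\le C\sqrt\delta\,n|\rho|$. Projection onto a convex set is $1$-Lipschitz, so $|\gamma-(\rho-\beta(1,s))|\le C\delta|\rho|$. Consequently

$$\|T-(P-P_s)\|_F\le C\sqrt\delta\,n|\rho|.$$

Substituting this and (12) into (20), and using $\|M-P_s\|_F\le Cn|\rho|$, proves (16). □

We turn to the upper bound. The next lemma is deterministic, and it realizes the budget $\log m$.

**Lemma 2.4.** *Let $\eta\in(0,1)$, $b\ge1$ and $S\ge4/\eta$, and let $k$ be an integer with $e^{(1+3\eta)S}\le k\le n$. Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$ have squared norms at most $S$. Suppose that $u_{ij}=\langle x_i,y_j\rangle$ satisfies $|u_{ij}|\le2$ outside a set $\mathcal B$ of at most $bn$ pairs. Then some non-negative factorization $M=WH$ of inner dimension $k$ satisfies*

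$$\sum_{i,j}(M_{ij}-1-u_{ij})^2\le C\sum_{(i,j)\notin\mathcal B}u_{ij}^4+Cb\,n^2e^{-\eta^2S/4}.$$

*If $x_i=y_i$ for all $i$, one can take $H=W^\top$.*

**Proof.** Define

$$f(z,x)=e^{\langle z,x\rangle-|x|^2/2}\,\mathbb 1\{\langle z,x\rangle\le|x|^2+\eta S\}.$$

For $|x|^2\le S$ we have $0\le f\le B:=e^{(1/2+\eta)S}$, and $B^2\le ke^{-\eta S}$. Take independent $z_1,\dots,z_k\sim N(0,I_d)$ and set

$$M_{ij}=\frac1k\sum_{a=1}^kf(z_a,x_i)f(z_a,y_j).$$

By completing the square, $\mathbb EM_{ij}$ is $e^{u_{ij}}$ times the probability that both indicators equal one when $z\sim N(x_i+y_j,I_d)$. Under that law, $\langle z,x_i\rangle-|x_i|^2$ is normal with mean $u_{ij}$ and variance at most $S$. The same holds for $y_j$.

For $(i,j)\notin\mathcal B$ we have $|u_{ij}|\le2\le\eta S/2$. Hence

$$|\mathbb EM_{ij}-1-u_{ij}|\le Cu_{ij}^2+Ce^{-\eta^2S/8},\qquad \operatorname{Var}M_{ij}\le\frac{B^2}k\,\mathbb EM_{ij}\le Ce^{-\eta S}.$$

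For $(i,j)\in\mathcal B$, the bound $\mathbb Ef\le1$ gives $\mathbb EM_{ij}\le B$ and $\operatorname{Var}M_{ij}\le B$. Since $|u_{ij}|\le S$,

$$\mathbb E(M_{ij}-1-u_{ij})^2\le CB^2\le Cne^{-\eta S}.$$

Summing shows that the claimed bound holds in expectation, and hence for some $z_1,\dots,z_k$. □

To obtain the factor $\sqrt{1-m/n}$, we spend most of the components on removing the same fraction of variance from every row.

**Lemma 2.5.** *For every deterministic sequence $m=m_n\le n$,*

$$\varepsilon_m\le\psi(\sqrt{1-m/n},\log m)+o(1),\qquad\varepsilon_m^{\rm sym}\le\psi(1,\log m)+o(1).$$

**Proof.** Passing to subsequences, we may assume that $m/n\to\theta$. Fix $\eta\in(0,1/10)$. It suffices to prove the bounds with an additional error $C\sqrt\eta$.

Suppose first that $\theta>4\eta$. Put $b=\lceil1/\eta\rceil$, $\nu=\lfloor(\theta-\eta)b\rfloor-2$ and $q=1-\nu/b$. Then $\nu\ge1$ and $\eta\le q\le1-\theta+4\eta$.

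By the Schur–Horn theorem [19], there is an orthogonal projection $\Pi_0=\sum_{l=1}^\nu v_lv_l^\top$ on $\mathbb R^b$, with orthonormal $v_l$, whose diagonal entries all equal $\nu/b$. Divide the rows of $P$ into blocks of size $b$. Fewer than $b$ rows are left over. We reproduce these exactly with one component each and omit them from the notation.

Let $\Pi$ be block diagonal with blocks $\Pi_0$, and let $Q=I-\Pi$. Split

$$P=(\eta J+\Pi E)+\big((1-\eta)J+QE\big). \tag{21}$$

*The first summand.* Put $\tau=\eta/(4b)$. Obtain $E^\circ$ from $E$ by setting to zero all entries of absolute value greater than $\tau/\sqrt b$. By (10) and (7),

$$\|E-E^\circ\|_F^2\le4nt^2+\frac b{\tau^2}\sum_{i\ne j}E_{ij}^4=o(n^2|\rho|^2).$$

One block of rows of $\Pi E^\circ$ has the form $\sum_lv_le_l^\top$, with $|v_l|_\infty\le1$ and $|e_l|_\infty\le\tau$. On this block,

$$\begin{aligned}\eta\mathbf 1\mathbf 1^\top+\sum_lv_le_l^\top={}&\sum_l(\mathbf 1+v_l)(\tau\mathbf 1+e_l)^\top+\mathbf 1\Big(\frac\eta2\mathbf 1-\sum_l(\tau\mathbf 1+e_l)\Big)^\top\\&+\Big(\frac\eta2\mathbf 1-\tau\sum_lv_l\Big)\mathbf 1^\top.\end{aligned}$$

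All $\nu+2$ terms have non-negative factors. So $\eta J+\Pi E^\circ$ uses at most $(\nu+2)n/b\le(\theta-\eta)n$ components. For large $n$, this leaves $k\ge\eta n/2$ components.

*The second summand.* Put $X=QG/\sqrt q$, so that $QE=XD_{\sqrt q\rho}G^\top$. Because $Q_{ii}=q$, each row $\tilde x_i$ of $X$ has independent coordinates of variance one that satisfy the exponential moment bound. It is independent of $g_j$ when $j$ lies outside the block of $i$. By (8), both $\|X\|$ and $\|G\|$ are $(1+o(1))\sqrt n$.

Let $s=\min(t,\log m)$. If $s\le\eta t$, take $\beta=0$ and $M=J$. Otherwise take

$$\beta=\beta\big(\sqrt q,(1-6\eta)s\big),\quad S=(1-5\eta)s,\quad x_i=D_\beta^{1/2}\tilde x_i,\quad y_j=D_\beta^{1/2}g_j.$$

We check the hypotheses of Lemma 2.4, with $\mathcal B$ the set of pairs lying in a common block.

- By (9), with high probability all squared norms are at most $|\beta|_1+O(1)\le S$.
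- Since $\beta\le\rho$, the proof of (10) gives $|u_{ij}|\le2$ outside $\mathcal B$, and $\sum_{(i,j)\notin\mathcal B}u_{ij}^4=o(n^2|\rho|^2)$.
- We have $(1+3\eta)S\le(1-2\eta)\log m\le\log k$ for large $n$.

Also $S\ge\eta t/2\gg\log d$, so $e^{-\eta^2S/4}=o(|\rho|^2)$. In either case we obtain $M$ of inner dimension at most $k$ with

$$\|M-J-XD_\beta G^\top\|_F=o(n|\rho|).$$

Approximate the second summand of (21) by $(1-\eta)M$. The total error is at most

$$\|X\|\,\|G\|\,\big|\sqrt q\rho-(1-\eta)\beta\big|+o(n|\rho|).$$

By (12), this is at most $n|\rho|\big(\psi(\sqrt{1-m/n},\log m)+C\sqrt\eta+o(1)\big)$.

If $\theta\le4\eta$, or if a symmetric factorization is required, take $b=1$, $Q=I$, $q=1$ and $k=m$. Approximate $P$ directly by the matrix $M$ just constructed. Now $x_i=y_i$, so $M=WW^\top$, and its relative error is at most $\psi(1,\log m)+C\sqrt\eta+o(1)$. Together with (12), this proves both remaining claims. □

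The two bounds together give the law announced in (4).

**Theorem 2.1.** *Under Condition 1, in probability,*

$$\max_{1\le m\le n}\Big|\varepsilon_m-\psi\big(\sqrt{1-m/n},\log m\big)\Big|\to0,\qquad \sup_{m\ge1}\Big|\varepsilon_m^{\rm sym}-\psi\big(1,\log\min(m,n)\big)\Big|\to0.$$

**Proof.** Since $J$ is a competitor in (2), every minimizer satisfies $\|P-M\|_F\le2n|\rho|$ with high probability. Lemma 2.3 therefore gives the lower bounds uniformly in $m$, because $\delta$ is arbitrary.

For the upper bounds, both the errors and the limiting expressions are non-increasing in $m$, and the latter lie in $[0,1]$. Split $\{1,\dots,n\}$ into at most $1+1/\eta$ intervals on which the relevant expression varies by at most $\eta$. Apply Lemma 2.5 at the left endpoints and let $\eta\to0$. For $m>n$, use $\varepsilon_m^{\rm sym}\le\varepsilon_n^{\rm sym}$. □

The same estimates identify the optimal product.

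**Theorem 2.2.** *Under Condition 1, let $m=o(n)$. Every non-negative factorization of inner dimension $m$ with relative error $\varepsilon_m+o(1)$ satisfies*

$$\|WH-P_{\log m}\|_F=o(n|\rho|).$$

*For arbitrary $m$, every symmetric non-negative factorization with relative error $\varepsilon_m^{\rm sym}+o(1)$ satisfies $\|WW^\top-P_{\log\min(m,n)}\|_F=o(n|\rho|)$.*

**Proof.** By Theorem 2.1 and (12), the left side of (16) is $n^2|\rho|^2(\psi(1,s)^2+o(1))$. Hence $\|M-P_s\|_F^2\le(C\sqrt\delta+o(1))n^2|\rho|^2$ for every fixed $\delta$. □

## 3 Application to Random Dot Product Graphs

Suppose now that only a random graph drawn from $P$ is available. A larger inner dimension lowers the approximation error but fits more noise. We determine the best possible compromise.

**Definition 3.1.** Let $p=\Delta/n$. Given $G$, let $A$ be symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(pP_{ij})$ for $i<j$. For $1\le m\le n$, let $\hat M_m$ be any minimizer of $\|A-WH\|_F$ over non-negative factorizations of inner dimension $m$. Its *relative loss* is

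$$L_m=\frac{\|\hat M_m-pP\|_F}{\Delta|\rho|}.$$

The average degree is asymptotic to $\Delta$, and the constant estimate $pJ$ has loss $1+o(1)$. We call an estimate consistent if its relative loss tends to zero in probability.

**Condition 2.** $d^3\le\Delta\le n/4$.

On the event in (10), all edge probabilities lie in $[p/10,1/2]$. Off that event, $A$ may be defined arbitrarily.

**Theorem 3.1.** *Under Conditions 1 and 2, the following hold.*

(a) *Uniformly in $m\le2\Delta/d$, we have $L_m=\psi(1,\log m)+o(1)$.*

(b) *The trace criterion attains the best possible loss:*

$$L_{\hat m}=\min_{1\le m\le n}L_m+o(1)=\psi(1,\log\Delta)+o(1).$$

(c) *Some choice of inner dimension, even one that depends on $P$, makes least squares NMF consistent if and only if*

$$\liminf_{n\to\infty}\frac{\log\Delta}t\ge1.$$

(d) *The best unconstrained approximation of $A$ of rank $\hat d+1$ is always consistent.*

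**Proof.** Put $Z=A-pP$. By Theorem 5.2 of [20], a graph with independent edges of probability at most $2\Delta/n$, where $\Delta\ge\log n$, has $\|A-\mathbb EA\|\le C\sqrt\Delta$ with high probability. Apply this conditionally on $G$. The diagonal entries of $pP$ are at most $t\le\sqrt\Delta$, so

$$\|Z\|\le C\sqrt\Delta. \tag{22}$$

We will use $|\langle Z,N\rangle|\le\|Z\|\sqrt{\operatorname{rank}N}\,\|N\|_F$ repeatedly.

(a) Clearly $L_m\ge\varepsilon_m$. Let $M^*$ be a best approximation of $pP$ of inner dimension $m$. From $\|A-\hat M_m\|_F\le\|A-M^*\|_F$ we get

$$\|\hat M_m-pP\|_F^2-\|M^*-pP\|_F^2\le2\sqrt{2m}\,\|Z\|\big(\|\hat M_m-pP\|_F+\|M^*-pP\|_F\big).$$

Thus $L_m\le\varepsilon_m+C\sqrt{m/\Delta}/|\rho|$. For $m\le2\Delta/d$ the last term is at most $C/t$, and $m/n\to0$. Theorem 2.1 now gives (a).

(b) Put $m_0=\Delta/\sqrt{\log n}$, which is $o(n)$. For $m\le m_0$, Theorem 2.1 gives

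$$L_m\ge\varepsilon_m\ge\psi(1,\log\Delta)-o(1).$$

For $m>m_0$ we show that least squares overfits. By Chernoff's bound, with high probability all degrees are at least $\Delta/20$. Since $Z_{ij}\ge1/2$ on edges, every row of $Z$ has squared norm at least $\Delta/80$.

Let $M_0$ agree with $A$ in its first $m-1$ rows and with $pJ$ elsewhere. It has inner dimension at most $m$. Let $E'$ be $pE$ with its first $m-1$ rows set to zero. Then

$$\|A-M_0\|_F^2\le\|Z\|_F^2-\frac{(m-1)\Delta}{80}+2\langle Z,E'\rangle+\|E'\|_F^2.$$

The matrix $E'$ has rank at most $d$ and Frobenius norm at most $2\Delta|\rho|$. So the last two terms are at most $C(d\Delta+\Delta^2|\rho|^2)=o(m_0\Delta)$. It follows that

$$\|A-\hat M_m\|_F^2\le\|Z\|_F^2-m\Delta/100.$$

On the other hand,

$$\|A-\hat M_m\|_F^2\ge\|Z\|_F^2-2\|Z\|\sqrt{m+d+1}\,\|\hat M_m-pP\|_F.$$

Together with (22), these give $\|\hat M_m-pP\|_F\ge\sqrt{m\Delta}/C$. By Condition 1(c), $L_m\ge(\log n)^{1/4}/C$ for all $m>m_0$. Hence $\min_mL_m\ge\psi(1,\log\Delta)-o(1)$.

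It remains to evaluate $\hat m$. The non-zero eigenvalues of $pP$ are, uniformly, $(1+o(1))$ times $\Delta,\Delta\rho_1,\dots,\Delta\rho_d$. Moreover,

$$\Delta\rho_l\ge\frac{\Delta t}{\xi d}\ge\frac t\xi\,\Delta^{2/3}.$$

Weyl's inequality and (22) give $\lambda_1\sim\Delta$, $\hat d=d$ and $\hat t\sim t$. Therefore $\hat m\le2\Delta/d$ and $\log\hat m=\min(t,\log\Delta)+o(t)$. By (a) and (12), $L_{\hat m}=\psi(1,\log\Delta)+o(1)$.

(c) This follows from (b) and the two-sided bound in (12).

(d) The best approximation of $A$ of rank $d+1$ is within $2\|Z\|$ of $pP$ in spectral norm. Its relative loss is therefore at most $C\sqrt{d\Delta}/(\Delta|\rho|)\le Cd/(t\sqrt\Delta)$, which tends to zero. □

## 4 Numerical Illustrations

The numbers below are evaluations of the limiting formulas, not simulations. We take $d=\lceil\log^4n\rceil$ throughout.

### 4.1 Equal Eigenvalue Cases

Let the $\rho_l$ be equal and let $t=\alpha\log n$. By (5), the limiting error reaches zero at $m=n^\alpha$ when $\alpha<1$, and at $m=(1-\alpha^{-2})n$ when $\alpha>1$.

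Table 1: Limits of $\varepsilon_m$. The truncated singular value decomposition has error zero in every cell.

| $m$ | $d+1$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n/4$ | $n/2$ | $3n/4$ |
|---|---|---|---|---|---|---|---|
| $\alpha=1/2$ | 1 | 0.5 | 0 | 0 | 0 | 0 | 0 |
| $\alpha=2$ | 1 | 0.875 | 0.75 | 0.625 | 0.366 | 0.207 | 0 |
| $\alpha\to\infty$ | 1 | 1 | 1 | 1 | 0.866 | 0.707 | 0.5 |

In the last row $\varepsilon_m^2=1-m/n+o(1)$, so the scree plot is a straight line with no elbow. Copying $m-1$ rows and replacing the others by a constant is then asymptotically optimal, although $P$ has polylogarithmic rank. Symmetric NMF does no better than the constant matrix, whatever its inner dimension.

### 4.2 Unequal Eigenvalue Cases

Take $d$ even and $t=\log n$. Let half of the $\rho_l$ equal $3t/(2d)$ and the others equal $t/(2d)$. For $s\le t/2$, the vector $\beta(1,s)$ equals $2s/d$ on the strong half and zero on the weak half. By Theorem 2.2, optimal NMF asymptotically ignores half of the latent directions until $m$ reaches $\sqrt n$.

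### 4.3 Network Data

Take equal $\rho_l$ and $t=\frac12\log n$. The spectral estimate is consistent already at the polylogarithmic degree $\Delta=d^3$. Least squares NMF needs $\Delta\ge n^{1/2-o(1)}$, however its inner dimension is selected. If instead $t=2\log n$, its best loss tends to $1/2$ even at $\Delta=n/4$.

All of these conclusions use $t\gg\log d$. They do not cover fixed latent dimension, which is the asymptotic setting of [1], and we have not determined the curve when $t=O(\log d)$.
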